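# TRIMMED POINTERS: A SMOOTHNESS DICHOTOMY FOR RECURRENT POINTER ADDRESSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pointer head must turn an attention distribution into one address. PoFormer uses the argmax at inference and relaxes it to the expected position during training. We ask whether the choice of relaxation matters. Our measure is solution volume, the probability that Gaussian weights solve a task on all inputs of length at most $L$. We classify the rules that average the quantiles of attention according to a continuous, piecewise smooth profile. On Reverse and Binary Addition, such a rule admits inverse-polynomial volume if and only if its profile is *not* infinitely differentiable. The expected position has volume at most $\exp(-L^{c})$ at every fixed depth and width. Discarding one percent of the attention mass from each end before averaging raises the volume to $L^{-C}$. We also show that almost all weights that solve Reverse with argmax pointers are close to chance, or worse, under the expected position.

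## 1 INTRODUCTION

Length generalization requires one set of weights to work at many input lengths. For traversal tasks, those weights must locate a prescribed cell among a growing number of cells with the same content. PoFormer (Anonymous, 2026) approaches this problem with attention heads that carry an address from layer to layer. During training, the next address is the mean position under the head's attention distribution.

The mean is one of many continuous substitutes for the argmax. Existing constructions cannot tell these substitutes apart, because they scale the scores until attention is nearly one-hot, and all the substitutes then agree. Such scaling requires large weights, which are unlikely at initialization. This raises a question: *which relaxations can address memory with weights that are not exceptionally unlikely?*

We answer it for a family of rules that contains the mean and the trimmed means. The deciding property is smoothness, and the mean is on the unfavorable side. Our contributions are as follows:

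- We show that one jump in any derivative of the rule's profile lets a constant-size network read a prescribed cell. Six of the PoFormer tasks then have inverse-polynomial volume.
- We bound, at any depth, the number of lengths at which a random network can retrieve even the last input symbol. The bound is governed by polynomial approximation of the profile. Together, the two results give an exact dichotomy.
- We show that the argmax lies on the favorable side, so the expected position misses almost all Reverse solutions of the rule that it relaxes.

## 2 BACKGROUND

**Pointer Attention** Theorem 4.4 of Anonymous (2026) simulates P-RASP pointer programs over finite ranges, using RoPE (Su et al., 2024) and sufficiently sharp attention. It shows that solutions exist. It does not estimate their volume or separate one pointer rule from another.

**Solution Volume** Köver et al. (2026) show that highly sensitive Boolean functions occupy a vanishing part of Transformer parameter space. Zhu & Chiang (2026) determine volumes for four tasks in one-layer models at a single length, and identify depth as a next step. Their volumes are constant, roughly inverse-polynomial, or zero. We treat arbitrary depth and require correctness at all lengths up to $L$. Our hard target, the last input bit, has sensitivity one.

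**Limits of Soft Attention** Hahn (2020) bounds the influence of one token by $O(1/n)$, which still permits correct answers with small margins. Li et al. (2027) exclude last-symbol retrieval for standard RoPE at fixed precision with once-rounded sums. Our bound allows exact arithmetic and assumes no margin.

## 3 METHODOLOGY

### 3.1 Overview

An input $x$ of length $n$ is presented as `<bos>` $x$ `<sep>` `<bot>`, at positions $0,\dots,n+2$. An *architecture* fixes the vocabulary, the depth $N$, the widths, the head dimension $d$, the head types, a temperature $\tau$, and RoPE frequencies in $[0,1]$. Each layer has a residual causal attention block and a residual ReLU feed-forward block with biases. There is no normalization.

At position $i$, a head computes

$$a_j\propto\exp\Big(\frac{\langle R_p\,q_i,\;R_j\,k_j\rangle}{\tau\sqrt d}\Big),\qquad 0\le j\le i, \tag{1}$$

and reads $\sum_j a_jv_j$. Here $R_p$ is the RoPE rotation. A normal head uses $p=i$, a pointer head uses its own pointer, and a slave head uses its master's pointer. Pointers start at $i$, and a pointer computed in one layer is used in the next.

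The prefix is processed once. The controller `<bot>` passes through the layers repeatedly, keeping its hidden state $c$ and its pointers. After each pass it emits the token with the largest logit in $W_Uc$.

### 3.2 Pointer Rules

A *profile* is a continuous nondecreasing function $g:[0,1]\to[0,1]$, with $g(0)=0$ and $g(1)=1$, that is $C^\infty$ on each closed interval of some finite partition. It defines the pointer update

$$p_{\rm new}=\sum_{j=1}^{i}g(S_j),\qquad S_j=a_j+a_{j+1}+\dots+a_i. \tag{2}$$

These are weighted averages of quantiles, known in robust statistics as L-functionals (Huber, 1981). Each costs one cumulative sum and returns $j$ when attention is concentrated at $j$. Each is therefore a continuous relaxation of the argmax. We call $g$ *smooth* if it is $C^\infty$ on all of $[0,1]$.

| Rule | $g(u)$ | Smooth |
|---|---|---|
| Expected position | $u$ | yes |
| Expected median of three samples | $3u^2-2u^3$ | yes |
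| Trimmed mean, $0<\alpha<\frac12$ | $\frac{u-\alpha}{1-2\alpha}$ clipped to $[0,1]$ | no |
| Perturbed mean, $\alpha>0$, integer $m\ge1$ | $\propto u+\alpha(u-\frac12)_+^m$ | no |

### 3.3 Solution Volume

Draw all parameters, including the embeddings and $W_U$, independently from $\mathcal N(0,1)$. For a given task, $V_g(L)$ is the probability that the network produces the correct output on every valid input of length at most $L$. The positive constants $c$ and $C$ may depend on the architecture, profile and task, and may change between occurrences.

## 4 SCAN PROGRAMS AND THE VOLUME OF POINTER RULES

### 4.1 Scan Programs

**Definition 4.1 (Scan program).** *A scan program is a finite-state P-RASP program in which each pointer's address at step $t$ is a fixed affine function of $(n,t)$. Addresses below $1$ read* `<bos>` *and addresses above $n$ read* `<sep>`*. The program emits one symbol per step and halts within $O(n)$ steps.*

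Duplicate-Token Copy, Prefix Parity, Flip-Flop and Unique Set use the address $t$. Reverse uses $n+1-t$. Binary Addition uses $(n+1)/2-t$ and $n+1-t$. All alphabets are finite, and that of Reverse contains $\{0,1\}$.

An architecture is *sufficiently large* if:

- it has a normal head, a pointer head and two slaves of that pointer head;
- its frequencies include $1$ and $0$;
- its depth and widths exceed constants depending on the program and profile.

The frequency $0$ may be replaced by any frequency below $L^{-C}$. Standard RoPE with a large enough polynomial base therefore also qualifies.

### 4.2 The Dichotomy

**Proposition 4.2 (Addressing through a breakpoint).** *If $g$ is not smooth, then for every scan program and every sufficiently large architecture, $V_g(L)\ge L^{-C}$ for large $L$.*

For the converse, fix suffixes $z_1,\dots,z_L$ of length at most $2L$, each ending in `<bot>`. Let $\mathrm{acc}_n$ be the probability, over uniform $x\in\{0,1\}^n$, that the first output on `<bos>` $x\,z_n$ is $x_n$. Put $\mathrm{adv}_n=(\mathrm{acc}_n-\frac12)_+$. Let $E_K(g)$ be the least uniform error on $[0,1]$ in approximating $g$ by a polynomial of degree at most $K$.

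**Proposition 4.3 (Advantage summed over lengths).** *For every architecture and profile there is a $C$ such that, for all $L\ge3$ and all integers $K$ with $\log L\le K\le L$,*

$$\Pr_{\rm weights}\Big[\sum_{n=1}^L\mathrm{adv}_n^2>K^{C}\Big]\le L^{C}\big(e^{-K}+E_K(g)\big)^{1/2}. \tag{3}$$

For the expected position, $E_K(g)=0$. Take $K$ to be a large multiple of $\log L$. Then, outside an event of any prescribed inverse-polynomial probability, the network reaches 51% accuracy on only polylogarithmically many lengths up to $L$. For comparison, guessing the majority bit already gives $\sum_n\mathrm{adv}_n^2=\Theta(\log L)$.

**Theorem 4.4 (Smoothness dichotomy).** *Let the task be Reverse or Binary Addition, and let $g$ be a profile.*

1. *If $g$ is not smooth, every sufficiently large architecture has $V_g(L)\ge L^{-C}$ for large $L$.*
2. *If $g$ is smooth, every architecture has $V_g(L)=o(L^{-k})$ for every $k$.*
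3. *If $g$ is analytic on $[0,1]$, every architecture has $V_g(L)\le\exp(-L^{c})$ for large $L$.*

Part 3 covers PoFormer's training rule. It also covers the looped baseline, which has no pointer heads.

Consider the learner that samples from the prior conditioned on fitting its data (Buzaglo et al., 2024). If it fits all inputs up to length $L$, it is correct up to length $2L$ with probability $V_g(2L)/V_g(L)$.

**Corollary 4.5 (Extrapolation).** *For Reverse and a sufficiently large architecture, the geometric mean of this probability over $L=2,4,\dots,2^k$ stays bounded away from zero if $g$ is not smooth. It tends to zero as $k\to\infty$ if $g$ is smooth.*

Proposition 4.3 is proved in Appendix B, Proposition 4.2 in Appendix C, and the theorem and corollaries in Appendix D.

## 5 COMPARISON WITH ARGMAX INFERENCE

Let $V_{\max}$ denote the volume when (2) is replaced by the argmax, with any tie-breaking rule.

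**Proposition 5.1 (Argmax and sharp attention).** *For Reverse, a sufficiently large architecture and large $L$, we have $V_{\max}(L)\ge L^{-C}$. We also have $V_g(L)\ge\exp(-L^{C})$ for every profile $g$.*

Thus $\log(1/V)$ is $O(\log L)$ under PoFormer's inference rule and $L^{\Theta(1)}$ under its training rule.

**Corollary 5.2 (Train–test gap).** *Condition the weights of such an architecture on solving Reverse up to length $L$ with argmax pointers. For large $L$, with probability at least $1-\exp(-L^{c})$, the same weights under the expected position have first-token accuracy at most $\frac12+L^{-1/4}$. Here accuracy is averaged over the lengths $1,\dots,L$ and over uniform binary inputs.*

## 6 CONCLUSION

Pointer rules that agree on sharp attention can differ greatly in how much of parameter space they make useful. A smooth rule accesses memory only through a short summary. A rule with a breakpoint can place that breakpoint on a chosen cell and read it. The trimmed mean is a simple rule of the second kind, and it can be used unchanged in training and inference.

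## A DISCUSSION AND LIMITATIONS

**Relation to activation dichotomies** Theorem 4.4 resembles the result that an activation is universal exactly when it is not a polynomial (Leshno et al., 1993). Our networks already contain ReLUs, but these act on one token, before or after aggregation. The profile acts inside a sum over positions, on a quantity that depends on the query. This is why its breakpoints matter.

**Relation to attention sketches** Compressing exponential sums by Taylor expansion is standard (Greengard & Strain, 1991; Alman & Song, 2023; see Chen et al., 2026, for streaming attention). Recovering a string backwards from a reversible state follows Ambainis et al. (2002). Our step is to find a summary that remains short and reversible through many layers and through the nested sums in (2). Varying a bias to exclude small margins follows Zhu & Chiang (2026).

**Relation to earlier constructions** Differences of truncated powers are the B-splines of Curry & Schoenberg (1966). Rescaling around a breakpoint appears in Yarotsky (2017). The first token is used to measure length by Kazemnejad et al. (2023), and to measure rotary phase by Li et al. (2027), who also use Mahler's theorem.

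**Limitations** The results are asymptotic, the exponents are not optimized, and $c$ is very small for realistic architectures. They concern a Gaussian prior, and we do not show that trimming helps gradient descent. The construction uses inverse-polynomial signals, a nearly unrotated plane and no normalization. It does not cover data-dependent trajectories.

## B PROOFS OF THE VOLUME UPPER BOUND

### B.1 Regularity

**Lemma B.1.** *Suppose there are at most $4L$ positions, and the weights and the controller's incoming hidden state have entries bounded by $K\ge2$. In one pass, all hidden vectors, queries, keys and values have norm at most $K^C$, whatever the pointers are. A change of size $\xi$ in the weights, frequencies or incoming hidden state, within their bounds, changes all hidden vectors, scores and logits by at most $(KL)^C\xi$. The same holds for errors of size $\xi$ added to the pointer updates.*

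*Proof.* Rotations preserve norms and reads are convex combinations of values. Each sublayer therefore multiplies the norm bound by at most $K^{O(1)}$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Rule (2) is $4L\operatorname{Lip}(g)$-Lipschitz in $\ell_1$, and a rotation is Lipschitz in its angle. Compose these bounds over the $N$ layers. ∎

### B.2 Prefix Summaries

Fix $K$ as in Proposition 4.3, and fix weights bounded by $K$. Call a quantity *moderate* if it is at most $\exp(K^{O(1)})$. In particular, $L$ is moderate.

Let $\hat g$ be a best approximation of $g$ of degree at most $K$, and write $\hat g(1-u)=\sum_{r=0}^K\beta_ru^r$. Since $|\hat g|\le2$ on $[0,1]$, Lagrange interpolation at the points $i/K$ gives $\sum_r|\beta_r|\le2(K+1)(2K)^K$, which is moderate. In this subsection the network uses $\hat g$ in place of $g$.

Absorb the rotations and the factor $1/(\tau\sqrt d)$ into the queries and keys. Let $B=K^{O(1)}$ bound all their norms and those of the values. For each head, define functions on the ball $\|q\|\le B$:

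$$Z_i(q)=\sum_{j\le i}e^{\langle q,k_j\rangle},\qquad U_i(q)=\sum_{j\le i}e^{\langle q,k_j\rangle}v_j,\qquad P_{i,r}(q)=\sum_{j<i}Z_j(q)^r\quad(0\le r\le K).$$

The *summary* at position $i$ consists of these functions for all heads and layers, with the supremum distance. Since $S_j=1-Z_{j-1}/Z_i$, the read and the new pointer at position $i$ are

$$\frac{U_i(q_i)}{Z_i(q_i)}\qquad\text{and}\qquad\sum_{r=0}^K\beta_r\frac{P_{i,r}(q_i)}{Z_i(q_i)^r}. \tag{4}$$

The summary functions, their Lipschitz constants in $q$, and $1/Z_i\le e^{B^2}$ are all moderate.

**Lemma B.2 (Reversibility).** *There is a moderate $\Lambda$ with the following property. Let two strings occupy positions $0,\dots,i_1$, where $i_1<4L$, and agree after position $n$. Suppose their summaries are within $\zeta$ at some position $i_0\in[n,i_1]$. Then their summaries at all positions in $[n,i_1]$, and their hidden states at all positions after $n$, are within $\Lambda\zeta$.*

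*Proof.* Let $D_\ell$ be the largest distance between the layer-$\ell$ summaries over $[n,i_1]$. Let $\delta_\ell$ be the largest distance between the hidden states and pointers entering layer $\ell$, over positions after $n$. The tokens there agree, so $\delta_1=0$. Below, $\lambda$ denotes a moderate number.

For $i\in[n,i_1]$, the increments $Z_i-Z_{i_0}$ and $U_i-U_{i_0}$ involve only keys and values after position $n$. The two runs therefore differ in $Z_i$ and $U_i$ by at most $\zeta+\lambda\delta_\ell$. Up to sign, $P_{i,r}-P_{i_0,r}$ is a sum of terms $Z_j^r$ with $j\in[n,i_1]$, which are now controlled. Enlarging $\lambda$ gives

$$D_\ell\le\lambda(\zeta+\delta_\ell).$$

Formula (4) and the position-wise maps give $\delta_{\ell+1}\le\lambda(\delta_\ell+D_\ell)$. Induction over the $N$ layers proves the claim. ∎

**Lemma B.3 (Few classes).** *The set $\{0,1\}^L$ has a partition into at most $\exp(K^{C})$ classes with the following property. Suppose $x$ and $y$ are in one class and $x_{>n}=y_{>n}$. Then the first-output logit gaps between $1$ and $0$ on* `<bos>` $x_{\le n}z_n$ *and* `<bos>` $y_{\le n}z_n$ *differ by at most $e^{-K}$.*

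*Proof.* Let $b$ be a sufficiently large fixed integer power of $K$. The summary of `<bos>` $x$ at position $L$ has $O(K)$ scalar components. Each has the form $\sum_\nu c_\nu e^{\langle q,\kappa_\nu\rangle}$, with $\sum_\nu|c_\nu|\le e^b$ and $B\|\kappa_\nu\|\le KB^2\le b$.

Truncate each exponential to degrees below $8b$. The total error is at most

$$e^{b}\cdot e^{b}\,\frac{b^{8b}}{(8b)!}\le e^{2b}(e/8)^{8b}\le e^{-6b}.$$

As a polynomial in $q/B$, the truncation has at most $(8b)^d$ coefficients, each bounded by $e^{(d+1)b}$. Round them to multiples of $e^{-2b}(8b)^{-d}$, and group the strings by their rounded coefficients. There are $\exp(O(Kb^{d+1}))$ classes. Within a class, summaries differ by at most $2e^{-6b}+e^{-2b}\le e^{-b}$.

Apply Lemma B.2 with $i_0=L$ to remove the common suffix $x_{>n}$. Apply it again with $i_0=n$ to append $z_n$. The logit gaps differ by $O(K\Lambda^2e^{-b})$. Since $\Lambda$ does not depend on $b$, this is at most $e^{-K}$ when $b$ is large enough. ∎

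### B.3 Proof of Proposition 4.3

Let $G_n$ and $\hat G_n$ be the logit gaps at length $n$ under $g$ and $\hat g$. Suppose first that the weights are bounded by $K$. Replacing $g$ by $\hat g$ adds at most $4LE_K(g)$ to each pointer update. Lemma B.1 therefore gives $|G_n-\hat G_n|\le L^{C_0}E_K(g)$ for a constant $C_0$. Put

$$\delta=e^{-K}+L^{C_0}E_K(g),\qquad\pi_n=\Pr_x\big[\,|G_n|\le\delta\,\big].$$

*Accuracy with a margin.* Let $x$ be uniform in $\{0,1\}^L$, and let $\chi$ be its class in Lemma B.3. Given $(\chi,x_{>n})$, choose the first string $y$ consistent with both, and predict $x_n$ from the sign of $\hat G_n(y_{\le n})$. This prediction is correct whenever the original network is correct and $|G_n(x_{\le n})|>\delta$.

Let $I_n$ be the mutual information, in nats, between $x_n$ and $(\chi,x_{>n})$. Pinsker's inequality bounds the success probability of any such predictor by $\frac12+\sqrt{I_n/2}$. Hence $\mathrm{adv}_n\le\sqrt{I_n/2}+\pi_n$. The bits are independent, so the chain rule gives

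$$\sum_nI_n=\sum_nI(x_n;\chi\mid x_{>n})=I(x;\chi)\le K^C.$$

Consequently,

$$\sum_n\mathrm{adv}_n^2\le K^C+2\sum_n\pi_n. \tag{5}$$

*Small margins.* Now let the weights be Gaussian. For a fixed input, $G_n=\langle v,c_0+b_N\rangle$. Here $v$ is the difference of two rows of $W_U$, $b_N$ is the last feed-forward output bias, and $c_0$ depends on neither.

The first coordinate of $v$ has absolute value at most $\sqrt\delta$ with probability at most $\sqrt\delta$. Otherwise, $|G_n|\le\delta$ confines the first coordinate of $b_N$ to an interval of length at most $2\sqrt\delta$, an event of probability at most $\sqrt\delta$. Thus $\mathbb E\pi_n\le2\sqrt\delta$. By Markov's inequality, $\sum_n\pi_n>1$ has probability at most $2L\sqrt\delta$.

Finally, some weight exceeds $K$ in absolute value with probability $O(e^{-K^2/2})$. Adding these two probabilities and using (5) proves (3). ∎

## C CONSTRUCTIVE VOLUME PROOFS

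Since $g$ is not smooth, there is a point $u_0\in(0,1)$ and a least order $m\ge1$ at which its one-sided derivatives differ there. Near $u_0$,

$$g(u)=g_1(u)+\gamma\,(u-u_0)_+^m,\qquad\gamma\ne0,$$

where $g_1$ has a Lipschitz $m$-th derivative. Take $L$ large and set

$$h=\frac1{m+1},\qquad\varepsilon=\frac h{2L},\qquad\eta=L^{-2m-6},\qquad\mu=\eta^mL^{-3}.$$

Every token keeps a one-hot encoding of its symbol. All keys and values below depend only on this encoding, so the other coordinates of prefix tokens have no effect. We absorb $\tau\sqrt d$ into the query matrices. Heads not in use have zero matrices.

Call the exponential of a score its *mass*. The first coordinate of the unrotated plane can give each symbol any mass between $L^{-C}$ and $1$. To do so, use the query $\sqrt{\log L}$ and the key $\log(\text{mass})/\sqrt{\log L}$. These weights are $O(\sqrt{\log L})$, and all other weights in C.1 and C.2 are $O(1)$.

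### C.1 Address Resolution

**Lemma C.1 (Reading through a breakpoint).** *Let $\sigma$ be an input symbol and $1\le j^*\le n\le L$. Suppose the controller holds $\eta j^*$ with error $O(\eta^2L^2)$. A constant number of layers then computes $\mu\,\mathbf 1[x_{j^*}=\sigma]$ exactly. For any other address, the result lies in $[0,\mu]$.*

*Proof.* Call positions $1,\dots,n+1$ interior. Give an interior position the size $1+\varepsilon$ if it holds $\sigma$, and the size $1$ otherwise. For $1\le j\le n+2$, let $c_j$ count the occurrences of $\sigma$ at or after $j$. The total size at or after $j$ is

$$\rho_j=(n+2-j)+\varepsilon c_j.$$

*Step 1: totals.* In a normal head, give `<bos>` the mass $1$, give `<bot>` the mass $\eta$, and give each interior position $\eta$ times its size. Reading the indicator of interior symbols returns

$$\frac{\eta\rho_1}{1+\eta+\eta\rho_1}=\eta\rho_1+O(\eta^2L^2).$$

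Using unit sizes yields $\eta n$ to the same accuracy.

*Step 2: steering.* For a real parameter $\rho=O(L)$, let

$$s=\frac{\eta(\rho-u_0\rho_1)}{u_0(1-u_0)}.$$

In the pointer head, keep the interior masses. Give `<bot>` the mass $u_0$ and `<bos>` the mass $(1-u_0)e^s$. The factor $e^s$ uses the second unrotated coordinate, with query $s$ and the indicator of `<bos>` as key. The tail sums are

$$S_j(\rho)=\frac{u_0+\eta\rho_j}{u_0+(1-u_0)e^s+\eta\rho_1}=u_0+\eta(\rho_j-\rho)+O(\eta^2L^2).$$

The new pointer is $p(\rho)=p_1(\rho)+p_2(\rho)$, where $p_1=\sum_jg_1(S_j)$ and

$$p_2(\rho)=\gamma\sum_j(S_j-u_0)_+^m=\gamma\eta^m\sum_j(\rho_j-\rho)_+^m+O(\eta^{m+1}L^{m+2}). \tag{6}$$

Thus $p_2=O(\eta^mL^{m+1})$. Since $ds/d\rho=O(\eta)$, the $i$-th derivative of $p_1$ is $O(L\eta^i)$ for $1\le i\le m+1$, with the last bound holding almost everywhere.

*Step 3: observing the pointer.* In the next layer, the two slave heads use the plane of frequency $1$. Both have query $(1,0)$. Their keys are $(1,0)$ and $(0,1)$ respectively on `<bos>`, and zero elsewhere. Reading the indicator of `<bos>` returns

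$$f_1(p)=A(\cos p),\qquad f_2(p)=A(\sin p),\qquad A(y)=\frac{e^y}{e^y+n+2}. \tag{7}$$

Their derivatives of each fixed order are $O(1)$. Moreover, $|f_1'|+|f_2'|\ge c/L$ everywhere.

*Step 4: cancelling the smooth part.* Define

$$\Delta\varphi(\rho)=\sum_{i=0}^{m+1}(-1)^i\binom{m+1}{i}\varphi(\rho+ih).$$

For $\varphi(\rho)=(y-\rho)_+^m$, three cases are immediate:

- If $y\le\rho$, every term is zero.
- If $y\ge\rho+1$, the sum is zero, because $\Delta$ annihilates polynomials of degree $m$.
- If $0\le y-\rho\le h$, the sum is $(y-\rho)^m$.

The controller aims at $\rho=n+2-j^*-3h/8$. It runs Steps 2 and 3 at the $2(m+2)$ nodes needed to accumulate

$$Y_r=\Delta(f_r\circ p)(\rho)-\Delta(f_r\circ p)(\rho-1),\qquad r=1,2.$$

Each required $s$ is an affine function, with bounded coefficients, of the stored values of $\eta j^*$, $\eta n$ and $\eta\rho_1$. The errors in those values shift all nodes by one common amount $O(\eta L^2)$, which we include in $\rho$. Hence $\omega=n+2-j^*-\rho$ lies in $[h/4,h/2]$.

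At each node $\rho'$, Taylor's theorem and $m\ge1$ give

$$f_r(p(\rho'))=f_r(p_1(\rho'))+f_r'(p_1(\rho))\,p_2(\rho')+O(\eta^{m+1}L^{2m+2}).$$

By Step 2 and the chain rule, applying $\Delta$ to $f_r\circ p_1$ gives $O(\eta^{m+1}L^{m+1})$.

Since $0\le\varepsilon c_j\le h/2$, the three cases above cover every term of the sum in (6). Only $j=j^*$ survives at $\rho$, and only $j=j^*+1$ survives at $\rho-1$. Therefore

$$Y_r=\gamma\eta^mf_r'(p_1(\rho))\Big[(\omega+\varepsilon c_{j^*})^m-(\omega+\varepsilon c_{j^*+1})^m\Big]+O(\eta^mL^{-4}).$$

The bracket is zero if $x_{j^*}\ne\sigma$. Otherwise it is at least $m\varepsilon(h/4)^{m-1}\ge c/L$. For large $L$, the sum $|Y_1|+|Y_2|$ is thus at most $\mu$ in the first case and at least $c\eta^mL^{-2}\ge3\mu$ in the second. Clipping $|Y_1|+|Y_2|-2\mu$ to $[0,\mu]$ with ReLUs gives the result. ∎

### C.2 Finite-State Controller Updates

The controller stores a clock $\eta t$ and one-hot encodings, at scale $\mu$, of the program state and output. The embedding of `<bot>` initializes them.

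In each pass, the controller computes $\eta n$ as in Step 1. It then forms $\eta j^*$ for each program pointer, with error $O(\eta^2L^2)$. Clipping $\eta j^*-\eta/2$ and $\eta(n-j^*)+\eta/2$ to $[0,\mu]$ gives exact bits for $j^*\ge1$ and $j^*\le n$. Lemma C.1 is applied once for each pointer and symbol.

On $\{0,\mu\}$, negation is $\mu-y$ and conjunction is $(y+y'-\mu)_+$. Conjunction with the range bits removes out-of-range reads. A fixed Boolean circuit then writes the next state and the output. The matrix $W_U$ copies the output coordinates, so the logit margin is $\mu$.

The last feed-forward block performs a cleanup:

- It applies $y\mapsto\min(\mu,(3y-\mu)_+)$ to the state and output bits.
- It applies the same map at scale $1$ to the symbol encoding.
- It erases the scratch coordinates and adds $\eta$ to the clock.

No earlier block writes to the clock. Call the resulting weights $w^*$. They execute the program on all valid inputs of length at most $L$, and $\|w^*\|^2=O(\log L)$.

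### C.3 Proof of Proposition 4.2

Fix an input. Let $\Phi_w(c,p)$ be the controller's hidden state after one pass with weights $w$, from the hidden state $c$ and pointers $p$. Let $c_t^*$ be the states under $w^*$. By construction, $\Phi_{w^*}$ does not depend on $p$.

By Lemma B.1, there is a $C_1$ such that $\|c-c_t^*\|\le L^{-C_1}$ keeps the input of the cleanup within $\mu/3$ of its intended value. The cleanup then removes all error, except in the clock and any unused coordinates, where the error is unchanged. Hence

$$\|\Phi_{w^*}(c,p)-c_{t+1}^*\|\le\|c-c_t^*\|.$$

If $\|w-w^*\|_\infty\le\xi\le1$, Lemma B.1 also gives $\|\Phi_w(c,p)-\Phi_{w^*}(c,p)\|\le L^{C_2}\xi$. This includes the change in the prefix representations. It also allows the zero frequency to change by $\xi$.

By induction, the error after $t$ passes is at most $(t+1)L^{C_2}\xi$, as long as this stays below $L^{-C_1}$. There are $O(L)$ passes. For $\xi=L^{-C_3}$ with $C_3$ large, the induction therefore goes through and every logit stays within $\mu/3$ of its intended value.

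The constants are uniform over inputs, so the whole cube $\|w-w^*\|_\infty\le\xi$ consists of solutions. If the architecture has $M$ parameters, the cube has Gaussian measure at least $(2\xi)^Me^{-O(\log L)}\ge L^{-C}$. ∎

### C.4 Proof of Proposition 5.1

Mahler (1953) proved that $|\pi-a/b|>b^{-42}$ for all integers $a$ and $b\ge2$. It follows that $|\cos k|\le1-L^{-C}$ for integers $0<|k|\le L+2$.

We keep C.2 and C.3, with $\eta=L^{-8}$ and $\mu$ a sufficiently small inverse power of $L$, and replace Lemma C.1. In Reverse, $j^*=n+1-t$. Add to the clock the unit vector $u$ of angle $-t-1$. The cleanup advances $u$ by a rotation, which does not increase errors. From the pointer position $n+2$, the query $u$ and the key $(1,0)$ in the plane of frequency $1$ give position $j$ the score $\cos(j-j^*)$.

*Sharp attention.* Multiply this query by a large power of $L$ in a normal head. The head then reads $\mathbf 1[x_{j^*}=\sigma]$ within $1/4$. Subtracting $1/2$ and clipping to $[0,\mu]$ gives the required bit. The weights are polynomially bounded, so C.3 yields a cube of side $L^{-C}$ on which the Gaussian density is at least $\exp(-L^C)$.

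*Argmax.* Send the pointer to `<bot>` with an unrotated content score. Apply the query $u$, which selects $j^*$ with margin $L^{-C}$, and record (7). Repeat these steps with the key negated on every symbol other than $\sigma$.

If $x_{j^*}=\sigma$, the pointer again selects $j^*$ with margin $L^{-C}$, and the two records agree. Otherwise $j^*$ has the lowest score by that margin, so another position is selected. By Mahler's bound and $A'\ge c/L$, the records then differ by at least $L^{-C'}$. Thresholding their distance gives the bit.

For robustness, freeze the selected positions at those of the perturbed run. Lemma B.1 then applies unchanged. Layer by layer, the margins force these selections to satisfy the conditions just described, and every such sequence of selections gives the same bit. The argument of C.3 gives $V_{\max}(L)\ge L^{-C}$. ∎

## D PROOF OF THE DICHOTOMY THEOREM AND ITS COROLLARIES

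*Proof of Theorem 4.4.* Part 1 is Proposition 4.2.

For Reverse, take $z_n=$ `<sep>` `<bot>`. For Binary Addition, take $z_n=$ `+` $0^n$ `<sep>` `<bot>`. In both cases the correct first output is $x_n$. A network that solves the task up to length $2L+1$ therefore has $\sum_{n\le L}\mathrm{adv}_n^2=L/4$. Apply Proposition 4.3 with $K=\lfloor L^{c}\rfloor$, where $c$ is small enough that $K^C<L/4$ for large $L$. This gives

$$V_g(2L+1)\le L^C\big(e^{-K}+E_K(g)\big)^{1/2}.$$

If $g$ is $C^\infty$, Jackson's theorem gives $E_K(g)=O(K^{-k})$ for every $k$. If $g$ is analytic on $[0,1]$, Bernstein's theorem gives $E_K(g)=O(e^{-cK})$. Both are in Trefethen (2013, Chapters 7 and 8). Since $V_g$ is nonincreasing, parts 2 and 3 follow. ∎

*Proof of Corollary 4.5.* The volumes are positive by Proposition 5.1. The geometric mean telescopes to $(V_g(2^{k+1})/V_g(2))^{1/k}$. Apply parts 1 and 2 of Theorem 4.4. ∎

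*Proof of Corollary 5.2.* By the Cauchy–Schwarz inequality, average accuracy above $\frac12+L^{-1/4}$ implies $\sum_n\mathrm{adv}_n^2>\sqrt L$. Under the expected position, Proposition 4.3 with $K$ a small power of $L$ bounds the prior probability of this event by $\exp(-L^{c})$. Conditioning multiplies that probability by at most $1/V_{\max}(L)\le L^C$. Reducing $c$ absorbs this factor. ∎
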